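\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofclaim}{\noindent\emph{Proof.}}{\hfill$\diamond$\medskip}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tri}{\mathrm{tri}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sublinear vertex-kernels for simply characterized and weakly fragile dense ranking $r$-CSPs, $r\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
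\noindent In a dense ranking $r$-CSP, every set of $r$ vertices carries a constraint on its relative order, and one asks for a ranking that violates at most $k$ constraints. Perez showed that the \emph{simply characterized} problems of this kind have kernels with $O(k)$ vertices, provided that they can be approximated within a constant factor. We remove this proviso and lower the exponent. Every simply characterized problem has a kernel with $O(\sqrt k)$ vertices if $r=3$, and with $O((k\log k)^{2/r})$ vertices if $r\ge4$. For \emph{weakly fragile} problems of arity $r\ge3$, which include \textsc{$r$-Dense Betweenness} and \textsc{$r$-Dense Transitive Feedback Arc Set}, we obtain $O(k^{1/(r-1)})$ vertices. These kernels may increase the parameter polynomially. If the parameter is not allowed to increase, we obtain $O(k^{\theta})$ vertices for the first class and $O(k^{\theta/(r-2)})$ for the second, for every fixed $\theta>1-\frac1{r(r-1)}$.
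\end{abstract}

\section*{Introduction}

Kernelization measures how far a hard instance can be shrunk in polynomial time. A \emph{kernel} for a parameterized problem $\Pi$ is a polynomial-time algorithm that turns an instance $(I,k)$ into an equivalent instance $(I',k')$ of $\Pi$, with $|I'|$ and $k'$ bounded by a function of $k$~\cite{CFK15}. Some authors, including Perez~\cite{Per12}, also require $k'\le k$. We call such a kernel \emph{strict}, and we prove bounds for both notions.

Our subject is dense ranking $r$-CSPs. The input has one ordering constraint on each $r$-subset of a set of $n$ vertices, and the question is whether some ranking violates at most $k$ of them. For example, in \textsc{Dense Betweenness} each triple names the vertex that should be ranked between the other two.

\medskip
\noindent\textbf{Related results.} \textsc{Dense Betweenness} is NP-hard~\cite{AA07}, and Paul, Perez and Thomass\'e~\cite{PPT11} gave a kernel with $5k$ vertices for it. The main theorem of~\cite{Per12} states that an $l_r$-simply characterized ranking $r$-CSP with a $q$-approximation has a kernel with $(q+1)(l_r-r)k+l_r$ vertices. This gives $(2+\epsilon)k+4$ vertices for \textsc{Dense Betweenness}, and linear bounds for two problems of higher arity. That paper also asks about kernels for the weakly fragile problems of Karpinski and Schudy~\cite{KS11}.

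Two results of Karpinski and Schudy give better bounds for some of these problems, although they are not stated as kernels. Their randomized algorithm for \textsc{Dense Betweenness} and other fragile problems of arity $3$ runs in time $2^{O(\sqrt{\opt/n})}n^{O(1)}$~\cite{KS10}. It thus disposes of all instances except those with $n=O(k/\log^2k)$. For weakly fragile problems, their approximation scheme lists a ranking at Kendall-Tau distance $O(\opt/n^{r-2})$ from an optimal one~\cite{KS11}, which leaves only instances with $n=O(k^{1/(r-2)})$. We know of no better bounds.

\medskip
\noindent\textbf{Our results.} We improve each of these bounds by a power of $k$, both for kernels (Theorem~\ref{thm:main}) and for strict kernels (Theorem~\ref{thm:strict}). The algorithms are deterministic and assume no approximation algorithm. The table gives numbers of vertices up to constant factors, where $\theta$ is any constant larger than $1-\frac1{r(r-1)}$. None of the earlier bounds requires increasing the parameter.

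\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l|l}
Problem & Earlier bound & Kernel & Strict kernel\\\hline
simply characterized, $r=3$ & $k$, given an approximation & $k^{1/2}$ & $k^{5/6+\epsilon}$\\
simply characterized, $r\ge4$ & $k$, given an approximation & $(k\log k)^{2/r}$ & $k^{\theta}$\\
weakly fragile, $r=3$ & $k/\log^2k$ & $k^{1/2}$ & $k^{5/6+\epsilon}$\\
weakly fragile, $r\ge4$ & $k^{1/(r-2)}$ & $k^{1/(r-1)}$ & $k^{\theta/(r-2)}$
\end{tabular}
\end{center}

Each earlier bound in the table comes from an algorithm that either solves the instance or leaves it unchanged. Our kernels build a new instance. We first find a constant number of approximate rankings (Section~\ref{sec:tame}). We then compute a small set of pairs outside which an optimal ranking agrees with one of them, and write the cost as a polynomial with one Boolean variable per pair (Section~\ref{sec:free}). Finally we encode this polynomial exactly as a dense, unweighted instance of the original problem (Section~\ref{sec:encode}).

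Several ingredients are borrowed. Guessing the order of a small sample is from~\cite{KS11}, and sorting by scores is from~\cite{CFR06}. Bounding the displacement of a vertex through local optimality is from~\cite{KMS07,KS10}; we replace the global error term used there by a local one. Making constraints cancel in a blow-up goes back to hardness proofs for dense problems~\cite{AA07,Alo06}, and polynomials serve as an intermediate form for Boolean CSPs in~\cite{JW20}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and take logarithms in base $2$. A \emph{ranking} of an $n$-set $V$ is a bijection $\sigma:V\to[n]$, and $\sigma_S$ is the ranking it induces on $S\subseteq V$. \emph{Cut $p$} is the gap between positions $p$ and $p+1$. An \emph{exchange} at cut $p$ transposes the vertices in these positions.

Fix $r\ge3$. A \emph{constraint type} is a function $f$ from $r$-tuples of distinct reals to $\{0,1\}$ that depends only on their relative order. A \emph{ranking $r$-CSP} $\Pi$ is given by a set $\Gamma$ of types, not all constant. All instances are dense, as follows.

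\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Input}: A set $V$ of $n$ vertices and, for every $r$-set $S\subseteq V$, a \emph{constraint}, which consists of a type $f\in\Gamma$ and an enumeration $(v_1,\dots,v_r)$ of $S$. A ranking $\sigma$ \emph{violates} it if $f(\sigma(v_1),\dots,\sigma(v_r))=1$, and \emph{satisfies} it otherwise.\\
\textbf{Parameter}: $k$.\\
\textbf{Question}: Does some ranking of $V$ violate at most $k$ constraints?
\end{minipage}}
\medskip

The number of constraints violated by $\sigma$ is $\cost(\sigma)$, and its minimum is $\opt$. Implied constants and the degrees of running times may depend on $\Pi$.

\begin{definition}[Simple characterization~\cite{Per12}]
Let $l_r\ge r$. The problem $\Pi$ is \emph{$l_r$-simply characterized} if no instance on $l_r$ vertices has both a ranking of cost $1$ and a ranking of cost $0$. It is \emph{simply characterized} if this holds for some $l_r\ge r$.
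\end{definition}

\noindent\textbf{Moves.} We consider the following moves on a ranking of $r$ vertices. \emph{Swap $j$} is the exchange at cut $j$, and the \emph{shift} sends the first vertex to the last position. A move is \emph{neutral} if it never changes the value of a constraint of $\Pi$. It is \emph{fragile} if no constraint of $\Pi$ is ever satisfied both before and after it. Since some type can be satisfied, no move is both. The problem is \emph{weakly fragile}~\cite{KS11} if swap $1$, swap $r-1$ and the shift are fragile.

\section{Simple characterization and fragile moves}
\label{sec:tame}

We work with a class that contains both families of problems.

\begin{definition}
The problem $\Pi$ is \emph{tame}, with \emph{end sizes} $a,b\in[r-2]$, if
\begin{enumerate}[(i)]
\item swaps $a$ and $r-b$ are fragile, and swap $j$ is neutral whenever $j<a$ or $j>r-b$;
\item the shift is either fragile (the \emph{linear case}) or neutral (the \emph{cyclic case}).
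\end{enumerate}
\end{definition}

Condition (i) implies $a+b\le r$. In the cyclic case all swaps are conjugate under neutral moves, so all are fragile and $a=b=1$.

\begin{lemma}\label{lem:tame}
Every weakly fragile problem is tame with $a=b=1$. Every simply characterized problem is tame.
\end{lemma}

\begin{proof}
The first statement is immediate. Let $\Pi$ be $l_r$-simply characterized. A type may be applied to any enumeration of an $r$-set. Hence, if two rankings of this set are equal or differ by a non-fragile move, some constraint is satisfied by both. If they differ by a non-neutral move, some constraint is satisfied by exactly one. So the following is impossible: two rankings of $l_r$ vertices differ by a non-neutral move on one $r$-set, and on every other $r$-set they are equal or differ by a non-fragile move.

Let swap $a$ be the first non-neutral swap. It exists because some type is not constant. Take two rankings of $l_r$ vertices that differ by the exchange at cut $a$. They differ by swap $a$ on the first $r$ vertices. On any other $r$-set they are equal or differ by a swap $j\le a$. Hence swap $a$ is fragile. If $a=r-1$, then $j<a$ on all the other sets, which is again impossible. Thus $a\le r-2$. The other end is symmetric.

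Finally, move the first of the $l_r$ vertices to the last position. Each $r$-set is unchanged or shifted, so the shift is neutral or fragile.
\end{proof}

From now on $\Pi$ is tame. In the linear case, two rankings of at least $r$ vertices are \emph{equivalent} if they differ by a permutation of the first $a$ positions and a permutation of the last $b$ positions. In the cyclic case they are equivalent if they differ by a rotation. Equivalent rankings have equivalent restrictions, and so they violate the same constraints.

\begin{lemma}\label{lem:rigid}
If two rankings $\sigma,\tau$ satisfy all constraints of an instance and agree on a set $X$ of $4r$ vertices, then they are equivalent.
\end{lemma}

\begin{proof}
Consider first the linear case. We use the following fact.
\begin{quote}
$(*)$ If a set $U$ of $a+1$ vertices precedes $r-a-1$ given vertices of $X$ in both rankings, then $U$ has the same last vertex in both.
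\end{quote}
Otherwise, after neutral moves, the two restrictions to these $r$ vertices would differ by swap $a$.

Write $X=\{x_1<\dots<x_{4r}\}$. A vertex $v\notin X$ changes sides with at most $r-2$ vertices of $X$, since the shift is fragile. If $v$ changed sides with $x_{2r}$, it would therefore precede the last $r$ vertices of $X$ in both rankings, and $U=\{x_1,\dots,x_{a-1},x_{2r},v\}$ would contradict $(*)$. So the set of vertices before $x_{2r}$ is the same in both rankings. By $(*)$ it has the same last vertex in both. We delete this vertex and repeat until $a$ vertices remain. The vertices after $x_{2r}$ are treated symmetrically.

In the cyclic case, enlarge $X$ to a maximal set on which the two rankings induce the same cyclic order. A vertex $v\notin X$ would lie in different gaps of this cyclic order under $\sigma$ and $\tau$. These gaps cut $X$ into two nonempty arcs. Take $v$, one vertex of the shorter arc and $r-2$ vertices of the longer one. Up to rotations, the two restrictions to this set differ by swap $1$, a contradiction.
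\end{proof}

\noindent\textbf{Distances.} Let $\dist(\sigma,\tau)$ be the number of $r$-sets on which $\sigma$ and $\tau$ are not equivalent. It satisfies the triangle inequality and bounds $|\cost(\sigma)-\cost(\tau)|$. Put $g(i)=\min\{\max\{i,a\},r+1-b\}$. The sum of $g(\sigma_S(v))$ over all $r$-sets $S\ni v$ depends only on $\sigma(v)$, and we denote it by $W(\sigma(v))$. Considering an exchange at cut $p$ gives
\[
\omega(p):=W(p+1)-W(p)=\sum_{j=a}^{r-b}\binom{p-1}{j-1}\binom{n-p-1}{r-1-j}.
\]
This exchange alters the equivalence class of at most $\omega(p)$ restrictions. For large $n$,
\begin{equation}\label{eq:omega}
\omega(p)=0\ \text{ if }p<a,\qquad \omega(p)=\Theta(p^{a-1}n^{r-1-a})\ \text{ if }a\le p\le 3n/4,
\end{equation}
and symmetrically at the other end. Let $\Delta(\sigma,\tau)=\sum_v|W(\sigma(v))-W(\tau(v))|$. The next lemma is a weighted form of the Diaconis--Graham inequality~\cite{DG77,KV10}.

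\begin{lemma}\label{lem:dg}
We have $\dist(\sigma,\tau)\le\Delta(\sigma,\tau)$. In the linear case, also $\Delta(\sigma,\tau)\le r^2\dist(\sigma,\tau)$.
\end{lemma}

\begin{proof}
In the linear case $g(\sigma_S(v))=g(\tau_S(v))$ whenever $\sigma_S$ and $\tau_S$ are equivalent. This gives the second bound.

For the first, suppose $\tau\ne\sigma$. Among the vertices $u$ with $\tau(u)\ne\sigma(u)$ take the one with largest $\sigma(u)$, and let $p=\tau(u)<\sigma(u)$. The vertices in positions $p+1,\dots,\sigma(u)$ of $\tau$ all precede $u$ in $\sigma$. So one of them, say $v$, has $\sigma(v)\le p$. Transposing $u$ and $v$ in $\tau$ lowers $\Delta$ by $2(W(\tau(v))-W(p))$. It can be done with at most two exchanges at each cut between $p$ and $\tau(v)$, so it changes $\dist$ by at most the same amount. It also lowers $\sum_w|\sigma(w)-\tau(w)|$, so repeating it leads to $\sigma$.
\end{proof}

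The following lemma replaces the approximation hypothesis of~\cite{Per12}.

\begin{lemma}\label{lem:list}
Let $n\ge4r$ and $k\ge1$. For some $D=\Theta(k)$, one can compute in polynomial time a list of $O(1)$ rankings of cost at most $k+D$, such that every ranking $\pi$ of cost at most $k$ has $\dist(\sigma,\pi)\le D$ for some $\sigma$ in the list.
\end{lemma}

\begin{proof}
Let $T$ be a sequence of $4r$ distinct vertices. For each $r$-set $S$, look for a ranking of $T\cup S$ that extends $T$ and satisfies all constraints inside $T\cup S$. In the cyclic case, require also that it begins with the first vertex of $T$. Let $\tau^S$ be its restriction to $S$, or any ranking of $S$ if there is none. Let $\sigma^T$ rank the vertices by nondecreasing score $s(v)=\sum_{S\ni v}g(\tau^S(v))$.

Fix $\pi$ with $\cost(\pi)\le k$, and take $T$ uniformly among the $\binom n{4r}$ sequences that are increasing in $\pi$. Call $S$ \emph{spoiled} if $T\cup S$ contains a constraint $S'$ violated by $\pi$. For a given $S'$ there are $O(n^i)$ sets $S$ with $|S'\setminus S|=i$, and each has $S'\setminus S\subseteq T$ with probability $O(n^{-i})$. So the expected number of spoiled sets is $O(k)$.

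Let $\pi'=\pi$ in the linear case. In the cyclic case, let $\pi'$ be the rotation of $\pi$ that begins with the first vertex of $T$. If $S$ is not spoiled, Lemma~\ref{lem:rigid} gives $g(\tau^S(v))=g(\pi'_S(v))$ for all $v\in S$. Hence $\sum_v|s(v)-W(\pi'(v))|$ has expectation $O(k)$. Since $W$ is nondecreasing, $\sigma^T$ minimizes $\sum_v|s(v)-W(\sigma(v))|$ over all rankings $\sigma$. So $\Delta(\sigma^T,\pi')$ has expectation $O(k)$ as well. By Lemma~\ref{lem:dg} and Markov's inequality, for a suitable $D=\Theta(k)$ at least $\nu=\frac12\binom n{4r}$ sequences satisfy $\dist(\sigma^T,\pi)\le D/3$. Call them \emph{good}.

The algorithm starts with all sequences. While some remaining $T$ has at least $\nu$ remaining sequences $T'$ with $\dist(\sigma^T,\sigma^{T'})\le2D/3$, it lists $\sigma^T$ and deletes these $T'$. There are at most $2(4r)!$ rounds. The process cannot stop while all good sequences remain, so some listed ranking is within distance $D$ of $\pi$. Finally we discard the listed rankings of cost more than $k+D$.
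\end{proof}

\section{From dense instances to polynomials}
\label{sec:free}

Let $k\ge2$, and define the target number of vertices by
\[
N=\lceil k^{1/(r-1)}\rceil\ \text{ if }a=b=1,\qquad N=\lceil(k\log k)^{2/r}\rceil\ \text{ otherwise.}
\]
In this section we assume $n\ge KN$, where $K$ is a sufficiently large constant. The implied constants do not depend on $K$.

\subsection{Free pairs}

Take $\sigma$ from the list of Lemma~\ref{lem:list}, and call it \emph{correct} if $\dist(\sigma,\pi)\le D$ for some optimal ranking $\pi$. We name the vertices $1,\dots,n$ in the order $\sigma$. An \emph{inversion} of a ranking $\tau$ is a pair $u<v$ with $\tau(u)>\tau(v)$. We look for a small set of \emph{free pairs} that contains all inversions of some optimal ranking.

\begin{lemma}\label{lem:free1}
Let $a=b=1$. In polynomial time one can replace $\sigma$ by an equivalent ranking and compute a set of $m=O(k/n^{r-2})$ free pairs $u<v$, each with $v-u\le m$. If $\sigma$ is correct, then some optimal ranking inverts only free pairs.
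\end{lemma}

\begin{proof}
Choose a constant $\gamma>0$ with $\binom{\lceil n/2\rceil-1}{r-2}\ge5\gamma n^{r-2}$ for large $n$. A pair is \emph{heavy} if it lies in more than $\gamma n^{r-2}$ constraints violated by $\sigma$, and \emph{light} otherwise. Let $h(v)$ be the number of heavy pairs containing $v$, so that $\sum_vh(v)=O(k/n^{r-2})$. Put
\[
C=1+1/\gamma,\qquad \eta=1/(36C^2),\qquad C'=14C/\eta .
\]
With $\|\cdot\|$ denoting distance modulo $n$, define
\[
\Phi(p)=C'\,\big|\{v: h(v)\ge1,\ \|v-p\|\le C'h(v)\}\big|,\qquad \rho(v)=C\,(h(v)+\Phi(v)).
\]
Then $\sum_v\rho(v)=O(\sum_vh(v))=O(k/n^{r-2})$.

Suppose that $\pi$ is optimal and has at most $\gamma n/2$ inversions. We first prove that
\begin{equation}\label{eq:radius}
|\pi(v)-v|\le\rho(v)\quad\text{for every }v.
\end{equation}
Consider a ranking with at most $\gamma n$ inversions, and an exchange that undoes a light inversion $\{u,v\}$. Among the $r$-sets containing $u$ and $v$, at most $2\gamma n^{r-2}$ contain another inversion or are violated by $\sigma$. All the others are satisfied after the exchange. On at least $5\gamma n^{r-2}$ sets the exchange acts as swap $1$ or swap $r-1$, and these moves are fragile. So the cost drops by at least $(5\gamma-2\gamma-2\gamma)n^{r-2}=\gamma n^{r-2}$. Any other exchange raises the cost by at most $n^{r-2}$. The optimality of $\pi$ gives the following.
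\begin{quote}
$(**)$ If a sequence of exchanges starts at $\pi$ and never exceeds $\gamma n$ inversions, then its length is at most $C$ times the number of its exchanges that do not undo a light inversion.
\end{quote}
Let $\phi(p)=|\{v\le p:\pi(v)>p\}|=|\{v>p:\pi(v)\le p\}|$. The vertices in these two sets \emph{cross} $p$. Move a vertex $v$ from position $\pi(v)$ to position $v$. This takes $|\pi(v)-v|\le\gamma n/2$ exchanges. At most $\phi(v)$ of them create an inversion, and at most $h(v)$ involve a heavy pair. Hence
\begin{equation}\label{eq:move}
|\pi(v)-v|\le C\,(h(v)+\phi(v)),
\end{equation}
and~\eqref{eq:radius} follows from the next claim.

\begin{claim}
For every $p\in[n]$ we have $\phi(p)\le\Phi(p)$.
\end{claim}

\begin{proofclaim}
Assume $\phi(p)\ge1$. Choose $p'$ maximizing $\phi(p')-|p'-p|/(2C)$, and let $t=\phi(p')$. Then $t\ge\phi(p)$ and $|p'-p|\le2Ct$. Also $\phi(v)\le t+|v-p'|/(2C)$ for all $v$, so~\eqref{eq:move} gives
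\begin{equation}\label{eq:local}
|\pi(v)-v|\le C(h(v)+t)+|v-p'|/2 .
\end{equation}
It suffices to find $\eta t$ vertices with $h(v)\ge\eta t$ and $|v-p|\le2Ch(v)+12Ct$. Indeed, these satisfy $|v-p|\le C'h(v)$, and then $\Phi(p)\ge C'\eta t\ge t$.

If $v$ crosses $p'$, then $|v-p'|$ and $|\pi(v)-p'|$ are at most $|\pi(v)-v|$, which is at most $2C(h(v)+t)$ by~\eqref{eq:local}. So we are done if at least $t/2$ crossing vertices have $h(v)\ge t$.

Otherwise the set $I=\{v:|\pi(v)-p'|\le4Ct\}$ contains at least $t/2$ vertices crossing $p'$ in each direction. It thus contains at least $t^2/4$ inversions. The set $I$ is an interval of $\pi$, so it can be sorted by exchanges that only undo inversions. By $(**)$ it contains at least $t^2/(4C)$ heavy pairs. In the graph of heavy pairs on $I$, the degrees therefore sum to at least $t^2/(2C)$. As $|I|\le9Ct$, the vertices with $h(v)<\eta t$ contribute at most $t^2/(4C)$. Each other vertex contributes at most $9Ct$, so at least $\eta t$ vertices of $I$ have $h(v)\ge\eta t$. Finally, each $v\in I$ has $|v-p'|\le|\pi(v)-v|+4Ct$. By~\eqref{eq:local} this gives $|v-p'|\le2Ch(v)+10Ct$, as required.
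\end{proofclaim}

Now let $\sigma$ be correct, with witness $\pi$. Note that $k/n^{r-2}\le n/K^{r-1}$. In the linear case, every $r$-set containing an inversion counts in $\dist(\sigma,\pi)$. So $\pi$ has $O(k/n^{r-2})\le\gamma n/2$ inversions, and~\eqref{eq:radius} holds.

In the cyclic case, the same count shows that $O(k/n^{r-3})$ triples have different cyclic orders in $\sigma$ and $\pi$. Some vertex lies in $O(k/n^{r-2})$ of them. If both rankings are rotated to begin with this vertex, there are $O(k/n^{r-2})$ inversions, and~\eqref{eq:radius} holds. The algorithm does not know this vertex, but the value of $\rho$ at a vertex is unaffected by rotating $\sigma$. Since $2\sum_v\rho(v)<n$, it can find a gap in the cyclic order of $\sigma$ that, for every $v$, is not among the $\lfloor\rho(v)\rfloor$ nearest gaps on either side of $v$. No vertex crosses this gap. So~\eqref{eq:radius} still holds when both rankings are rotated to begin there, and we replace $\sigma$ by this rotation.

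Declare $u<v$ free if $v-u\le2\max\{\rho(u),\rho(v)\}$. By~\eqref{eq:radius} all inversions of $\pi$ are free, and $m\le4\sum_v\rho(v)$. The end of a free pair with the larger $\rho$ forms a free pair with every vertex between the two ends. Hence $v-u\le m$.
\end{proof}

When an end size exceeds $1$, we have $r\ge4$, and only vertices near the ends can move. Write $a_0=a$ and $a_1=b$.

\begin{lemma}\label{lem:free2}
Let $\max\{a,b\}\ge2$. In polynomial time one can compute a prefix $V_0$ and a disjoint suffix $V_1$ of $\sigma$, and a set of $m_i$ free pairs $u<v$ inside each $V_i$, each with $v-u\le m_i$. If $\sigma$ is correct, then some optimal ranking inverts only free pairs. Whenever $p_i=|V_i|$ is nonzero:
\begin{enumerate}[(i)]
\item $p_i^{a_i-1}n^{r-1-a_i}=\Theta(k)$;
\item $m_i=O(N)$ and $m_i=O(k\log k/n)$;
\item if $r\ge5$, then $(m_i/p_i)^{r-3}=O(N^{r/2-2})$.
\end{enumerate}
\end{lemma}

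\begin{proof}
If $\sigma$ is correct with witness $\pi$, then $\Delta(\sigma,\pi)\le r^2D$ by Lemma~\ref{lem:dg}. As $W$ is nondecreasing, every inversion $u<v$ of $\pi$ then satisfies
\begin{equation}\label{eq:freepair}
W(v)-W(u)\le r^2D .
\end{equation}
Call a cut $p$ \emph{blocked} if $\omega(p)>r^2D$. No inversion spans a blocked cut. Since $n^{r-2}\ge n^{r/2}\ge Kk$, the cut $\lfloor n/2\rfloor$ is blocked. We treat the part to its left, the other being symmetric.

Let $p$ be least such that the cuts $p,\dots,\lfloor n/2\rfloor$ are all blocked. Then $p\ge a$. If $p=a$, put $V_0=\emptyset$. Passing to an equivalent ranking, we may then assume that $\pi$ has no inversion on this side. Otherwise put $V_0=[p]$, and declare free the pairs of $V_0$ that satisfy~\eqref{eq:freepair}. A pair nested in a free pair is free, so $v-u\le m_0$. From $\omega(p-1)\le r^2D<\omega(p)$ and~\eqref{eq:omega} we get (i). It forces $a\ge2$, because $n^{r-2}\ge Kk$.

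Let $z=p_0^{a-1}$. For $u<v$ in $V_0$ with $v\ge2a$, estimate~\eqref{eq:omega} gives $W(v)-W(u)=\Omega((v-u)v^{a-1}n^{r-1-a})$. So every free pair has $v-u=O(z/v^{a-1})$, and
\[
m_0=O\Big(\sum_{v\le p_0}\min\{v,z/v^{a-1}\}\Big)=
\begin{cases}O(z\log k)&\text{if }a=2,\\ O(z^{2/a})&\text{if }a\ge3.\end{cases}
\]
Since $a\le r-2$, part (i) gives $z=O(k/n)$ and $z\log k=O(N^{r/2-(r-1-a)})=O(N^{a/2})$. This proves (ii). For $a=2$ we have $m_0/p_0=O(\log k)$. For $a\ge3$ we have $m_0/p_0=O(z^{2/a-1/(a-1)})=O(N^{(a-2)/(2a-2)})$, and this exponent is at most $(r-4)/(2r-6)$. In both cases (iii) follows.
\end{proof}

\subsection{The cost as a polynomial}

Let $f\in\Gamma$ and let $y=(y_1,\dots,y_r)$ be distinct negative reals. For $U\subseteq[r]$, let $y^U$ have $i$-th entry $y_i$ if $i\in U$, and $i$ otherwise. For $J\subseteq[r]$ put
\[
\partial_Jf(y)=\sum_{U\subseteq J}(-1)^{|J\setminus U|}f(y^U).
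\]
This integer depends only on the relative order of $(y_i)_{i\in J}$, and $f(y)=\sum_J\partial_Jf(y)$ by M\"obius inversion. Let $d$ be the largest $|J|$ such that $\partial_Jf$ is not identically zero for some $f\in\Gamma$. Since some type is not constant, $d\ge2$.

Polynomials below have variables in $\{0,1\}$, and we keep them multilinear using $x^2=x$.

\begin{definition}
An integer polynomial of degree at most $\min\{d,r-1\}$ is \emph{$N$-bounded} if each variable $x$ comes with a positive integer \emph{size} $s_x$, the sizes sum to $O(N)$, and the coefficient of each monomial $x_1\cdots x_j$ is
\[
O(N^{r-j}s_{x_1}\cdots s_{x_j})\ \text{ if }j\in\{1,2\},\qquad O(N^{r-1-j}s_{x_1}\cdots s_{x_j})\ \text{ if }j\ge3 .
\]
\end{definition}

\begin{lemma}\label{lem:poly}
If $n\ge KN$, one can compute in polynomial time an $N$-bounded polynomial $F$ such that $\min\{\min F,k+1\}=\min\{\opt,k+1\}$. It has $O(1+k/n^{r-2})$ variables if $a=b=1$, and $O(1+k\log k/n)$ variables otherwise.
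\end{lemma}

\begin{proof}
Fix $\sigma$ in the list and apply Lemma~\ref{lem:free1} or Lemma~\ref{lem:free2}. We call these the first and the second case. For $u<v$, let the variable $x_{uv}$ indicate that the pair is inverted.

\emph{The cost.} The indicator of a given order on a set of vertices is a product of factors $x_{uv}$ or $1-x_{uv}$ along a path. By the expansion of $f$, the value of the constraint on $S$ is therefore a polynomial $H_S$ of degree at most $d-1$ with bounded integer coefficients. Each of its monomials of degree $j\ge1$ involves at least $j+1$ vertices.

In the first case let $H=\sum_SH_S$. Its coefficients of degree $j\ge1$ are $O(n^{r-1-j})$.

In the second case we consider only rankings whose inversions lie inside $V_0$ or inside $V_1$, and we set all other variables to $0$. If $|S\cap V_i|\le a_i$, the order of $S\cap V_i$ does not affect the constraint on $S$, so in $H_S$ we also set the variables inside $V_i$ to $0$. Let $H$ be the sum of the resulting polynomials. A set $S$ that still contributes a variable inside $V_i$ can be listed as a tuple in $V_i^{a_i+1}\times V^{r-1-a_i}$. There are $\Theta(p_i^2k)$ such tuples, and prescribing $j+1$ entries divides their number by at least $p_i^{j+1}$. So a monomial of degree $j$ with a variable inside $V_i$ has coefficient $O(k/p_i^{j-1})$.

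The same counts give an integer $\Lambda$ that bounds the total absolute value of the coefficients of $H$ involving any one variable. We have $\Lambda=O(n^{r-2})$ in the first case and $\Lambda=O(k)$ in the second.

\emph{Transitivity.} An assignment $x$ describes a tournament, in which $u\to v$ means that $u$ comes before $v$. Its number of directed triangles is
\[
\tri(x)=\sum_{u<v<w}(x_{uw}+x_{uv}x_{vw}-x_{uv}x_{uw}-x_{vw}x_{uw}).
\]
Let $F_\sigma$ be $H+3\Lambda\,\tri$ with the variables of non-free pairs set to $0$. Given $x$, rank the vertices by nonincreasing out-degree. Every backward arc $v\to u$ lies in a directed triangle, since otherwise $v$ would have larger out-degree than $u$. So this ranking differs from $x$ on at most $3\,\tri(x)$ pairs. In the second case each of these pairs lies inside $V_0$ or $V_1$. It follows that $F_\sigma\ge\opt$, and that $\min F_\sigma=\opt$ if $\sigma$ is correct. Moreover $F_\sigma(x)\ge\cost(\sigma)-\Lambda|x|$, where $|x|$ is the sum of the variables.

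\emph{Combining the list.} Give each listed $\sigma$ its own variables $x^\sigma$ and one more variable $z_\sigma$. Put
\[
F=\sum_\sigma\Big(F_\sigma(x^\sigma)+(1-z_\sigma)\big(\Lambda|x^\sigma|-\cost(\sigma)\big)\Big)+(k+1)\Big(1-\sum_\sigma z_\sigma\Big)^2 .
\]
The summand of $\sigma$ has minimum $0$ when $z_\sigma=0$, and it equals $F_\sigma$ when $z_\sigma=1$. So $\min F\ge\min\{\opt,k+1\}$. If $\opt\le k$, some $\sigma$ is correct and $\min F=\opt$.

\emph{Sizes.} The degree of $F$ is at most $\max\{2,d-1\}\le\min\{d,r-1\}$. Give each $z_\sigma$ size $N$. Give each free pair size $\lceil N/m\rceil$, where in the second case $m$ means $m_i$ for a pair inside $V_i$. The sizes sum to $O(N)$. For a monomial with pairs in both $V_0$ and $V_1$, we use the index $i$ with the larger $m_i$.

Monomials in the $z_\sigma$ alone have coefficients $O(k)=O(N^r)$. A monomial $x_{uv}$ has coefficient $O(m\Lambda)$, since $v-u\le m$. The remaining quadratic monomials have coefficients $O(\Lambda)$. So for degrees $1$ and $2$ it suffices that $m^2\Lambda=O(N^r)$. In the first case $m^2\Lambda=O(mk)=O(N^r)$. In the second, $m^2\Lambda=O(N^{2+r/2})$ and $r\ge4$.

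For a coefficient $c$ of degree $j\ge3$ it suffices that $cm^j=O(N^{r-1})$. In the first case $cm^j=O(n^{r-1-j}m^j)=O(n^{r-2}m)=O(k)$, as required. In the second case, if $j=r-1$ then the monomial comes from a single set $S$, so $c=O(1)$. If $3\le j\le r-2$, then Lemma~\ref{lem:free2} gives
\[
cm^j=O\big(k\,m_i\,(m_i/p_i)^{j-1}\big)=O(N^{r/2}\cdot N\cdot N^{r/2-2})=O(N^{r-1}).\qedhere
\]
\end{proof}

\section{From polynomials to dense instances}
\label{sec:encode}

We now encode an $N$-bounded polynomial by an instance of $\Pi$ with $O(N)$ vertices. Here $N$ is any positive integer. Fix $f\in\Gamma$, a set $J$ with $|J|=d$, and $y$ such that $\lambda=\partial_Jf(y)\ne0$. All constraints in this section have type $f$. The first step removes the sizes.

\begin{lemma}\label{lem:clone}
From an $N$-bounded polynomial $F$ one can compute an $M$-bounded polynomial with the same minimum and with $M=\Theta(N)$ variables, all of size $1$.
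\end{lemma}

\begin{proof}
Replace each variable $x$ by $s_x$ copies. Split the coefficient of $x_1\cdots x_j$ into $s_{x_1}\cdots s_{x_j}$ integers differing by at most $1$, one for each choice of copies. The new coefficients have the required bounds. The new polynomial equals $F(\bar x)+E$, where $\bar x$ lists the averages of the copies. Here $E$ has coefficients in $(-1,1)$ and vanishes when all copies of each variable agree. By multilinearity, $F(\bar x)\ge\min F$.

Since $E$ has degree at most $r-1$, changing one copy changes $E$ by $O(N^{r-2})$. Let $t$ be the least number of changes that make all copies of each variable agree. Then $|E|=O(tN^{r-2})$, and at least $t$ pairs of copies of a same variable disagree. Add $C_1N^{r-2}(x'-x'')^2$ for every pair $x',x''$ of copies of a same variable, with $C_1$ a large integer constant. The minimum is now $\min F$. Finally, add unused variables if there are fewer than $N$.
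\end{proof}

Every $r$-set must carry a constraint, so we need a way to make unwanted constraints cancel.

\begin{observation}\label{obs:class}
Let $\mathcal C$ be a family of $r$-sets, each listed in a fixed order. Suppose that every ranking under consideration orders all these lists alike. For a permutation $w$ of $[r]$, let $f_w$ be the value of $f$ on a list rearranged by $w$. Let $t_w$ be integers with $\sum_wt_w\equiv|\mathcal C|\pmod{r!}$ and $|t_w|\le|\mathcal C|/(2\,r!)$. Then constraints can be put on $\mathcal C$ whose total cost is $\sum_wt_wf_w$ plus a constant.
\end{observation}

\begin{proof}
Use the enumeration $w$ on $t_w+(|\mathcal C|-\sum_{w'}t_{w'})/r!$ members. This number is a nonnegative integer, and $\sum_wf_w$ does not depend on the ranking.
\end{proof}

\subsection{Pair terms}

On a vertex set $I$, a \emph{pair term} is a function $P(\tau)=\sum_{u\ne v}c_{uv}\one[u<_\tau v]$ whose coefficients are multiples of $r!$ of absolute value $O(|I|^{r-2})$. Such a term can be added to the cost at the price of $O(|I|)$ new vertices.

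\begin{lemma}\label{lem:frame}
Consider an instance on a set $I$ of at least $r$ vertices with all constraints of type $f$, and a pair term $P$. One can compute an instance with $O(|I|)$ vertices whose optimum is $\min_\tau(\cost(\tau)+P(\tau))$ plus a known integer.
\end{lemma}

\begin{proof}
Add two ordered sets $A^-$ and $A^+$ of $L$ vertices each. Here $L$ is a multiple of $(r!)^2$ and $L/|I|$ is a large constant. A ranking is \emph{framed} if it lists $A^-$ in order, then $I$ in any order, then $A^+$ in order. Sets inside $I$ keep their constraints.

An $r$-set is \emph{basic} if it has at most one vertex in $I$. Choose an order that satisfies $f$, if possible one whose reverse violates $f$. If this is impossible, then $f$ is invariant under reversal. Enumerate each basic set so that framed rankings induce the chosen order on it.

Group the remaining $r$-sets into families, according to their intersection with $I$ and their numbers of vertices in $A^-$ and in $A^+$. A framed ranking orders the members of a family alike. The size of each family is a multiple of $r!$, because $\binom Li=\frac Li\binom{L-1}{i-1}$. For $u,v\in I$, consider the family with intersection $\{u,v\}$ and with $a-1$ vertices in $A^-$. It has $\Omega(L^{r-2})$ members. Since swap $a$ is fragile, an enumeration $w$ that is satisfied when $v$ precedes $u$ has $f_w=\one[u<_\tau v]$. Apply Observation~\ref{obs:class} with $t_w=c_{uv}$ for these enumerations, and with $t_w=0$ everywhere else. On framed rankings the total cost is then $\cost+P$ plus a known integer.

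It remains to show that some optimal ranking is framed. Let $\tau$ be any ranking, and suppose that it violates $t$ basic constraints. Let $T$ consist of $16r^2$ random vertices from each of $A^-$ and $A^+$. Call a non-basic set $S$ \emph{safe} if $T\cup S$ contains no violated basic set.

Let $S'$ be a basic set with one vertex in $I$. There are $O(|I|L^{r-2-i})$ non-basic sets $S$ that contain this vertex and exactly $i$ other vertices of $S'$. For each of them, $S'\subseteq T\cup S$ with probability $O(L^{-(r-1-i)})$. So $S'$ makes $O(|I|/L)$ sets unsafe in expectation. If $S'$ avoids $I$, the same count gives $O(|I|^2/L^2)$. As $L/|I|$ is large, we can fix $T$ with at most $t$ unsafe sets.

If no set is safe, every framed ranking has cost at most $t$, and we are done. Otherwise $\tau$ satisfies all constraints inside $T$. By the Erd\H os--Szekeres theorem, $4r$ vertices of $T$ appear in $\tau$ in the framed order or in its reverse. In the latter case the reverse of the chosen order satisfies $f$. Then $f$ is invariant under reversal, and we replace $\tau$ by its reverse. For every safe $S$ and every $v\in S\cap I$, Lemma~\ref{lem:rigid} now shows that $\tau$ is equivalent to the framed order on $T\cup(S\setminus I)\cup\{v\}$. In the cyclic case, rotate $\tau$ so that it begins with a vertex of $T$.

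Let $\tau^*$ be the framed ranking that orders $I$ as $\tau$ does. For a safe $S$, the ranking $\tau$ places all of $S\cap I$ in the gap of $(T\cup S)\setminus I$ that leads from $A^-$ to $A^+$. So $\tau$ and $\tau^*$ are equivalent on $T\cup S$, and they give $S$ the same value. Passing from $\tau$ to $\tau^*$ thus saves $t$ on basic sets and loses at most $t$ on the others.
\end{proof}

\subsection{Encoding a polynomial}

\begin{lemma}\label{lem:encode}
Let $\alpha=r!\,|\lambda|$. From an $N$-bounded polynomial $F$ one can compute, in time polynomial in $N$ and the length of $F$, an integer $\beta$ and an instance of $\Pi$ with $O(N)$ vertices and optimum $\alpha\min F+\beta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clone} we may assume that $F$ is $M$-bounded, with variables $x_1,\dots,x_M$ of size $1$. We build an instance on a set $I$ of $\Theta(M)$ vertices together with a pair term, and then apply Lemma~\ref{lem:frame}.

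\medskip\noindent\emph{Step 1: the variables.} Introduce variables $x_{i,t}$ for $i\in J\cup\{0\}$ and $t\in[2M]$, and call $i$ the \emph{kind} of $x_{i,t}$. In the monomials of $F$ of degree at most $2$, replace each $x_t$ by $x_{0,t}$. In each other monomial, replace each $x_t$ by some $x_{i,t}$, using distinct kinds from $J$. This is possible because the degree is at most $|J|$. Add
\[
C_2M^{r-2}\sum_{i\in J}\sum_{t\le M}(x_{i,t}-x_{0,t})^2,
\]
and call the result $G$. Changing one variable changes the part of degree at least $3$ by $\sum_jO(M^{j-1}M^{r-1-j})=O(M^{r-2})$. So $\min G=\min F$ for a large integer constant $C_2$. The variables with $t>M$ do not occur in $G$.

\medskip\noindent\emph{Step 2: the vertices.} We define $I$ together with a ranking $\tau_0$. It consists of consecutive \emph{zones}: first $Y_0$, then the zones $Y_i$ for $i\in J$ by increasing $y_i$, and then $Z_0,Z_1,\dots,Z_r$. Each zone consists of $2M$ consecutive \emph{clusters} of $q$ vertices, where $q$ is a large constant multiple of $(r!)^2$.

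For $i\in J\cup\{0\}$, the first vertex of the $t$-th cluster of $Z_i$ is the \emph{mover} of $x_{i,t}$. Its place in $\tau_0$ is its \emph{home slot}. Its \emph{away slot} is immediately before the $t$-th cluster of $Y_i$. All other vertices are \emph{pegs}. We write $x_v$ for the variable of a mover $v$. For an assignment $x$, the ranking $\tau_x$ is obtained from $\tau_0$ by sending each mover with $x_v=1$ to its away slot. Steps 3 and 4 concern only these rankings.

\medskip\noindent\emph{Step 3: the constraints.} Put two $r$-subsets of $I$ in the same family if they have the same movers and the same number of pegs in each cluster. List each set in the order $\tau_0$. Every $\tau_x$ orders the members of a family alike. For $1\le i\le r$ we have $\binom qi\equiv0$, and hence $\binom{q-1}i\equiv(-1)^i$, modulo $r!$. So a family that meets a cluster without a mover has size $0$ modulo $r!$. Any other family has size $(-1)^e$ modulo $r!$, where $e$ is the number of pegs in a member. In each family, start with $t_{\mathrm{id}}$ equal to this value, $0$ or $(-1)^e$, and with all other $t_w=0$. Let $B(x)$ be the sum of $t_{\mathrm{id}}f_{\mathrm{id}}$ over all families.

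\begin{claim}\label{claim:sym}
$B$ is a polynomial of degree at most $r$, with bounded coefficients, in the sums $X_i=\sum_{t\le2M}x_{i,t}$.
\end{claim}

\begin{proofclaim}
Fix a set $E$ of movers, and give their clusters positive multiplicities that sum to $r$. The families with exactly these numbers of vertices in these clusters correspond to the subsets $U\subseteq E$ of movers that they contain. Let $\varphi(x_E)$ be the function $f_{\mathrm{id}}$ for $U=E$. Replacing a mover at home by a peg of its cluster does not change the order pattern. So the function for $U$ is $\varphi(x_U,0)$, where the variables outside $U$ are set to $0$. These families contribute
\[
\sum_{U\subseteq E}(-1)^{r-|U|}\varphi(x_U,0)=\kappa\prod_{v\in E}x_v
\]
for an integer $\kappa$ with $|\kappa|\le2^r$, because the terms cancel in pairs when some $x_v=0$. The relative order of all slots and clusters involved is determined by the sequence of kinds along $\tau_0$. So $\kappa$ depends only on this sequence and on the multiplicities. After summing over the multiplicities, the coefficient of $\prod_{v\in E}x_v$ depends only on the numbers $j_i$ of movers of each kind in $E$. Hence $B$ is a bounded linear combination of products $\prod_i\binom{X_i}{j_i}$ with $\sum_ij_i\le r$.
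\end{proofclaim}

Next consider a monomial of $G$ of degree at least $3$. Its movers are $(v_i)_{i\in J'}$, where $J'\subseteq J$ and $v_i$ has kind $i$. For $U\subseteq J$, form an $r$-tuple $\mathbf u^U$ whose $i$-th entry is $v_i$ if $i\in U\cap J'$, any peg of $Y_i$ if $i\in U\setminus J'$, and any peg of $Z_i$ if $i\notin U$. Then
\begin{equation}\label{eq:monomial}
\sum_{U\subseteq J}(-1)^{|J\setminus U|}f(\tau_x(\mathbf u^U))=\lambda\prod_{i\in J'}x_{v_i}.
\end{equation}
Indeed, if all these movers are away, the sum is $\partial_Jf(y)$. If one is at home, the terms cancel in pairs.

Each tuple $\mathbf u^U$ contains a peg, since $|J'|\le r-1$. By~\eqref{eq:monomial}, if the monomial has coefficient $c$, we obtain $\alpha c$ times the monomial by making, for each $U$, exactly $|c|$ changes of $\pm r!$ to suitable numbers $t_w$. Fix $U$ and the set of movers in the tuple, and say that there are $j'$ of them. Together, the monomials ask for $\sum_jO(M^{j-j'}M^{r-1-j})=O(M^{r-1-j'})$ such changes. We spread them evenly over the $(2M)^{r-j'}$ choices of clusters for the pegs. All $t_w$ then remain bounded by a constant independent of $q$.

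A family with a peg has at least $q-1$ members, so Observation~\ref{obs:class} applies when $q$ is large. A family without pegs has one member and $t_{\mathrm{id}}=1$, and we enumerate that member in the order $\tau_0$. We obtain
\[
\cost(\tau_x)=\alpha G_{\ge3}(x)+B(x)+\text{constant},
\]
where $G_{\ge3}$ is the part of $G$ of degree at least $3$.

\medskip\noindent\emph{Step 4: the quadratic part.} Let $B_0$ be the value of $B$ when all $X_i=M$. By Claim~\ref{claim:sym} and Taylor's formula, there are numbers $b_i=O(M^{r-1})$ and a constant $C_3$ such that
\[
B'=-\sum_ib_i(X_i-M)+C_3M^{r-2}\sum_i(X_i-M)^2
\]
satisfies $B+B'\ge B_0$, with equality when all $X_i=M$. As the $X_i$ are integers, we may round the $b_i$ to multiples of $r!$ after increasing $C_3$, which we also take to be a multiple of $r!$. The variables with $t>M$ can always be set so that all $X_i=M$. Hence $\min(\alpha G+B+B')=\alpha\min F+B_0$.

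We express $\alpha(G-G_{\ge3})+B'$ by a pair term $P_1$, up to a constant. Each of its quadratic monomials joins two movers of the same kind, or a mover of kind $0$ and another mover. So the two movers can be named $u,v$ with their slots in the order $u$ away, $v$ away, $u$ home, $v$ home. Then $x_ux_v=x_v-\one[v<_{\tau_x}u]$. After this substitution the linear coefficients are multiples of $r!$ of size $O(M^{r-1})$. We have $x_v=\one[v<_{\tau_x}p]$ for each of the $\Omega(M)$ pegs $p$ between the two slots of $v$, and we spread the coefficient of $x_v$ over these pegs in units of $r!$. Thus
\begin{equation}\label{eq:legit}
\min_x\big(\cost(\tau_x)+P_1(\tau_x)\big)=\alpha\min F+\text{a known integer}.
\end{equation}

\medskip\noindent\emph{Step 5: excluding all other rankings.}

\begin{claim}\label{claim:penalty}
There is a function $Q(\tau)=c_0+\sum c_{uv}\one[u<_\tau v]$ with bounded integers $c_{uv}$, such that $Q(\tau_x)=0$ for all $x$, and every ranking $\tau$ of $I$ is within $8Q(\tau)$ exchanges of some $\tau_x$.
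\end{claim}

\begin{proofclaim}
Number the pegs in the order $\tau_0$, and label each slot by the number of pegs before it. Distinct slots get distinct labels. Given $\tau$, let $\inv$ be the number of inverted pairs of pegs. Let $\phi(t)$ count the pegs outside $[t]$ among the first $t$ pegs of $\tau$. The total displacement of the pegs within their own order is $2\sum_t\phi(t)$, and it is at most $2\,\inv$.

Let $v$ be a mover with slots $e<e'$, and let $\mu,\mu'$ be the floor and ceiling of $(e+e')/2$. Let $S_v$ be the set of pegs before $v$ in $\tau$, and let $p_v=|S_v|$. Put
\[
Q_v=e+|S_v|-2|S_v\cap[e]|-2|S_v\cap[e']|+|S_v\cap[\mu]|+|S_v\cap[\mu']| .
\]
If $S_v=[p_v]$, then $Q_v$ equals $\psi_v=\min\{|p_v-e|,|p_v-e'|\}$. In general,
\[
\min\{p_v,t\}-\phi(t)\le|S_v\cap[t]|\le\min\{p_v,t\},
\]
so $Q_v\ge\psi_v-\phi(\mu)-\phi(\mu')$. Each integer occurs as $\mu$ or $\mu'$ at most twice per kind, and there are at most $r+1$ kinds. Therefore
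\[
Q:=(2r+4)\,\inv+\sum_vQ_v\ \ge\ 2\,\inv+\sum_v\psi_v .
\]
This function has the required form and vanishes on every $\tau_x$.

Choose $x$ by sending each mover $v$ to a slot nearest to $p_v$. In any ranking, give a peg its rank among the pegs as coordinate, and give a mover the coordinate $p_v+\frac12$. Coordinates are nondecreasing along the ranking, and in $\tau_x$ they are distinct multiples of $\frac12$. Let $\delta(u)$ be the absolute change in the coordinate of $u$ between $\tau$ and $\tau_x$, so that $\sum_u\delta(u)\le Q$. If the two rankings order $u$ and $v$ differently, their coordinates in $\tau_x$ differ by at most $2\max\{\delta(u),\delta(v)\}$. So there are at most $8\sum_u\delta(u)$ such pairs.
\end{proofclaim}

One exchange alters $\cost+P_1$ by $O(M^{r-2})$. Let $P=P_1+C_4M^{r-2}(Q-c_0)$, where $C_4$ is a large constant multiple of $r!$. Then $P$ is a pair term, and by Claim~\ref{claim:penalty} the minimum of $\cost+P$ is attained at some $\tau_x$. The lemma follows from~\eqref{eq:legit} and Lemma~\ref{lem:frame}.
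\end{proof}

\section{Kernels for several ranking $r$-CSPs}

\subsection{Kernelization algorithms}

\begin{theorem}\label{thm:main}
Let $r\ge3$, and let $\Pi$ be a simply characterized or weakly fragile ranking $r$-CSP, or more generally a tame one.
\begin{enumerate}[(i)]
\item If neither swap $1$ nor swap $r-1$ is neutral, then $\Pi$ admits a kernel with $O(k^{1/(r-1)})$ vertices. This applies whenever $r=3$ or $\Pi$ is weakly fragile.
\item In all cases, $\Pi$ admits a kernel with $O((k\log k)^{2/r})$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tame}, $\Pi$ is tame, and the hypothesis of (i) says that $a=b=1$. Define $N$ as in Section~\ref{sec:free}, using $2$ in place of $k$ in that section if $k<2$. If $n<KN$, return the input. Otherwise Lemma~\ref{lem:poly} gives an $N$-bounded polynomial $F$ such that $\opt\le k$ if and only if $\min F\le k$. Return the instance of Lemma~\ref{lem:encode} with parameter $k'=\alpha k+\beta$. It has $O(N)$ vertices. If $k'$ is negative or exceeds the number of constraints, return a trivial \textsc{No}- or \textsc{Yes}-instance instead. In particular $k'=O(N^r)$.
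\end{proof}

When $n$ is larger still, the polynomial has so few variables that the parameter can be kept below $k$.

\begin{theorem}\label{thm:strict}
Let $\Pi$ be as in Theorem~\ref{thm:main}, and fix $\theta>1-\frac1{r(r-1)}$. Then $\Pi$ admits a strict kernel with $O(k^\theta)$ vertices. Under the hypothesis of Theorem~\ref{thm:main}(i), it admits a strict kernel with $O(k^{\theta/(r-2)})$ vertices.
\end{theorem}

\begin{proof}
We may assume $\theta<1$. Let $n_0=k^{\theta/(r-2)}$ if $a=b=1$, and $n_0=k^\theta$ otherwise. In both cases $N=O(n_0)$. If $n<\max\{n_0,KN\}$, return the input.

Otherwise the polynomial $F$ of Lemma~\ref{lem:poly} has $m=O(k^{1-\theta}\log k)$ variables. It has $O(m^{r-1})$ monomials, with coefficients of $O(\log k)$ bits. So the test $F(x)\le k$ is computed by a circuit of binary AND gates and NOT gates with $M=O(m^{r-1}\log k)=o(k^{1/r})$ inputs and gates.

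We use the standard quadratic encoding of a circuit. Take one variable for each input and each gate. Add $xy-2xz-2yz+3z$ for a gate $z=x\wedge y$, add $(x+z-1)^2$ for a gate $z=\neg x$, and add $1-z$ for the output $z$. Each term is nonnegative, and the sum has minimum $0$ exactly when $\min F\le k$. Its coefficients are $O(M)$, so it is $M$-bounded with all sizes $1$.

Lemma~\ref{lem:encode} now gives an equivalent instance with $O(M)$ vertices and, as before, with parameter $O(M^r)=o(k)$. This is at most $k$ unless $k$ is bounded by a constant. In that case $F$ has $O(1)$ variables, and we minimize it directly.
\end{proof}

\subsection{\textsc{Dense Betweenness} and its generalizations}

In \textsc{$r$-Dense Betweenness}, each constraint names the two vertices that should occupy its first and last positions, in either order. For $r=3$ this is \textsc{Dense Betweenness}. For $r\ge3$, swap $1$, swap $r-1$ and the shift all change the pair of extreme vertices, so the problem is weakly fragile.

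\begin{corollary}
\textsc{Dense Betweenness} admits a kernel with $O(\sqrt k)$ vertices. For every fixed $\epsilon>0$ it admits a strict kernel with $O(k^{5/6+\epsilon})$ vertices.
\end{corollary}

In \textsc{$r$-Dense Transitive Feedback Arc Set}, each constraint accepts a single order, so every move is fragile.

\begin{corollary}
For $r\ge3$, \textsc{$r$-Dense Betweenness} and \textsc{$r$-Dense Transitive Feedback Arc Set} admit kernels with $O(k^{1/(r-1)})$ vertices. For every fixed $\theta>1-\frac1{r(r-1)}$ they admit strict kernels with $O(k^{\theta/(r-2)})$ vertices.
\end{corollary}

\section{Conclusion}

For dense ranking $r$-CSPs with $r\ge3$, simple characterization alone gives kernels with polynomially fewer than $k$ vertices, and so does weak fragility. We do not prove that our exponents are optimal, and two questions remain. Can the bounds of Theorem~\ref{thm:main} be reached with $k'\le k$? Do $O(k^{1/(r-1)})$ vertices suffice when an end swap is neutral? Our theorems do not cover arity $2$. Nor do they cover the problem \textsc{$r$-Dense Feedback Arc Set} of~\cite{Per12}, which is not simply characterized and in which every swap but the last is neutral.

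\end{document}
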